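# On the Exact Value of Domain Structure in Domain Generalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far Empirical Risk Minimisation (ERM) on pooled data can fall behind the best Domain Generalisation (DG) method. Our analysis covers every assumption that specifies which domains may occur together, including covariate shift, bounded divergences and causal invariance. Let $\varphi$ be the golden ratio. For every such assumption, every hypothesis class and every bounded loss, the worst-case excess risk of ERM is at most $1/(\sqrt\varphi-1)\approx3.68$ times the minimax excess risk. ERM matches the best method once it has $\varphi^5\approx11.09$ times as many training domains. Both statements are non-asymptotic. They hold up to an arbitrarily small loss in the constant, the usual within-domain sampling error, and a remainder that is $O(d\log n/n)$ for $n$ domains and VC dimension $d$. Both constants are exact. A method that detects an invariant model approaches them, against ERM and against every other method that ignores domain labels.

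## 1 Introduction

A model is often trained on data from a few hospitals, cameras or populations and then deployed on others. Domain Generalisation (DG) methods try to prepare for this with two resources that ordinary supervised learning does not use. The first is the label recording which domain produced each example. The second is an assumption about what the domains have in common. Yet in the large comparison of Gulrajani and Lopez-Paz (2021), no such method reliably improved on Empirical Risk Minimisation (ERM), which uses neither resource.

Gouk et al. (2022) proposed a statistical explanation. They compared upper bounds for ERM with minimax lower bounds under three assumptions: covariate shift, a bounded integral probability metric, and a bounded density ratio. They argued that the rates agree in each case. This leaves two questions open. Would a stronger assumption, such as the causal invariance behind many DG methods, change the conclusion? And how large is the factor hidden by a comparison of rates? The second question matters because new domains are expensive to collect.

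We answer both. Call an assumption *structural* if it restricts which domains can occur together and leaves their frequencies free. We show that one explicit curve bounds the leading-order gain over ERM under all structural assumptions, and that no lower curve does. As in Gouk et al., methods return a model from the given class and are judged by worst-case expected excess risk.

Our contributions are as follows.

- We prove that no structural assumption lets any method improve on ERM by more than a factor of $3.68$ in excess risk, or $11.1$ in the number of domains, up to explicit remainder terms.
- We show that the whole trade-off between these two factors is sharp, even against the best method that pools its data. It is therefore also the exact worst-case value of domain labels.
- We show that the gain can be unbounded if the assumption fixes the frequencies of domains, and that the order of our remainder cannot be improved.

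## 2 Related Work

The model of independently sampled domains is due to Blanchard et al. (2011). The closest work to ours is Gouk et al. (2022), whose question and minimax formulation we adopt. Our proofs do not use their theorems. Rosenfeld et al. (2022) prove that ERM is minimax optimal in an online game in which test domains are combinations of training domains. Methods based on invariance (Peters et al., 2016; Arjovsky et al., 2019; Krueger et al., 2021) rely on assumptions that these comparisons do not cover. Domain information is known to help for other purposes. It can reduce computation (Garg et al., 2021), secure low error on most domains simultaneously (Dwork et al., 2025), and improve predictions when it is available at test time (Zhu et al., 2025).

The optimality of ERM has also been studied in stochastic optimisation. Lam (2021) shows that smooth modifications of ERM cannot improve it asymptotically. Yang and Yuan (2026) show that, for linear problems in fixed dimension, it attains the local asymptotic minimax constant at smooth instances. We allow non-smooth problems and dimensions that grow with $n$. The exact constant is then larger than one. Our extremal example is a form of the optimiser's curse (Smith and Winkler, 2006), and the method that exploits it uses the shrinkage of James and Stein (1961).

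Our proofs borrow several ideas. The prior is a Dirichlet reweighting (Ferguson, 1973; Rubin, 1981). Lindeberg replacement applied to a soft maximum appears in Chatterjee (2005), and Sharma (2023) gives related comparisons of expected suprema. Talagrand (2014) compares Gaussian and Bernoulli suprema up to constant factors under sup-norm control. We need leading constant one. To obtain it we nest soft maxima across scales and bound third derivatives by second derivatives, as in the self-concordance analysis of Bach (2010).

## 3 Domain Generalisation

**Risks and algorithms.** Fix a class $\mathcal F$ and a loss $\ell$ with values in $[0,1]$. A domain $P$ is a distribution over labelled examples, and $L_P(f)$ is the risk of $f$ on $P$. An environment $E$ is a distribution over domains, with transfer risk $L_E(f)=\mathbb E_{P\sim E}L_P(f)$. The training set $S_{mn}$ contains $m$ independent examples from each of $n$ domains drawn independently from $E$.

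An algorithm $A$ is a possibly randomised map from $S_{mn}$, grouped by domain, to $\mathcal F$. Its excess risk, and the minimax excess risk over a set $\mathcal E$ of environments, are
$$
\mathrm{Ex}_n(A,E)=\mathbb E\,L_E(A(S_{mn}))-\inf_{f\in\mathcal F}L_E(f),\qquad
M_n(\mathcal E)=\inf_A\sup_{E\in\mathcal E}\mathrm{Ex}_n(A,E).
$$
We suppress the dependence on $m$ and $\mathcal F$. An algorithm is *pooled* if it sees only the multiset of all training examples. Restricting the infimum to pooled algorithms defines $M_n^{\rm pool}(\mathcal E)$. We write $\hat f$ for ERM on the pooled data, with arbitrary tie-breaking. We assume that this minimiser exists and that the usual measurability conditions hold. The letter $C$ denotes universal constants.

**Structural settings.** A set of environments is *structural* if it has the form
$$
\mathcal E=\{E: E(\mathcal D)=1\text{ for some }\mathcal D\in\mathfrak D\},
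$$
where $\mathfrak D$ is any collection of measurable sets of domains. We call these sets *admissible*.

The three settings of Gouk et al. are structural, since each is a condition on pairs of domains in the support of $E$. The following assumptions are also structural:

- some unknown subset of features has the same conditional label distribution in every domain;
- some representation has the same distribution, or the same optimal classifier, in every domain;
- some model has the same risk in every domain;
- the domains are interventions on one causal model, or transformations of one distribution.

Unions and finite intersections of structural settings are structural.

**Two complexity terms.** Sampling error within domains is measured by the ordinary Rademacher complexity of the pooled sample,
$$
\mathcal R_{mn}(E)=\mathbb E\sup_{f\in\mathcal F}\frac1{mn}\sum_{i=1}^{mn}\sigma_i\,\ell(f(x_i),y_i),
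$$
where the $\sigma_i$ are independent uniform signs.

The second term depends only on the risks that models attain on whole domains. Let $h(u)$ be the least number with the following property. For almost every draw of $n^3$ domains from $E$, the class $\mathcal F$ can be split into at most $e^{h(u)}$ parts such that models in the same part have risks within $u$ of each other on each of those domains. Define
$$
B_k=\sum_{i=1}^k\sqrt{2^{-i}\bigl(1+h(2^{-i})\bigr)},\qquad
\mathcal C_n(E)=\min_{1\le k\le\log_2(2n)}\Bigl\{2^{-k}+\frac{B_k^2}{n}\Bigr\}.
$$
Summing the series gives the following bounds.

| Condition | Bound on $h(u)$ | $\mathcal C_n$ |
|---|---|---|
| $\mathcal F$ has $K$ elements | $\ln K$ | $O(\ln(2K)/n)$ |
| VC dimension $d\ge1$, zero–one loss | $Cd\ln(2n/u)$ | $O(d\ln(2n)/n)$ |
| Domains are mixtures of $d$ common components | $d\ln\lceil1/u\rceil$ | $O(d/n)$ |
| Polynomial entropy with exponent $\omega>1$ | $u^{-\omega}$ | $O_\omega(n^{-1/\omega})$ |

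For the second row, apply the $L^1$ covering bound $(C/\epsilon)^{d}$ of Haussler (1995) to the average of the $n^3$ domains, with $\epsilon=u/(2n^3)$. For the third, round the risks on the $d$ components. Provided $\omega<2$, every row is $o(n^{-1/2})$. In contrast, the usual Rademacher bound on the error due to sampling domains is of order $n^{-1/2}$.

## 4 What Is the Largest Possible Gain Over ERM?

We give ERM $N\ge n$ training domains and give its competitor $n$. The answer is expressed through the functions
$$
p(r)=\frac{r^2}{\sqrt{1+r^2}},\qquad
w(s)=\max\{r-p(r): r\ge0,\ p(r)\ge s\},\qquad
\kappa(\lambda)=\frac{\lambda^{-1/2}}{w(\lambda^{-1/2})}. \tag{1}
$$
Let $\varphi=(1+\sqrt5)/2$. The function $p$ is increasing, and the derivative of $r-p(r)$ has the sign of $1-r^2-r^4$. So $r-p(r)$ peaks at $r=\varphi^{-1/2}$, where $p(r)=\varphi^{-3/2}$ and $r-p(r)=\varphi^{-5/2}$. For $s>\varphi^{-3/2}$ the maximiser in (1) solves $p(r)=s$. Hence
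$$
\kappa(\lambda)=
\begin{cases}
\Bigl(\sqrt{\tfrac12\bigl(1+\sqrt{1+4\lambda}\bigr)}-1\Bigr)^{-1}, & 1\le\lambda\le\varphi^3,\\[4pt]
\sqrt{\varphi^5/\lambda}, & \lambda\ge\varphi^3.
\end{cases}
$$
This curve is decreasing. It starts at $\kappa(1)=1/(\sqrt\varphi-1)\approx3.676$ and reaches one at $\lambda=\varphi^5\approx11.090$.

### 4.1 The General Structural Setting

Our main result concerns a single environment. Let $r$ be the maximiser in (1) for $s=\sqrt{n/N}$, and put $J=n^3$ and $c=n/r^2$. The *random reweighting* of $E$ is
$$
E^\#=\sum_{j=1}^J W_j\,\delta_{Q_j},
$$
where $Q_1,\dots,Q_J$ are independent draws from $E$, and $W$ is an independent $\mathrm{Dirichlet}(c/J,\dots,c/J)$ vector.

**Theorem 1.** *Let $n\le N\le12n$ and $\eta\in(0,1]$. For every class $\mathcal F$, every $m$, every environment $E$ and every algorithm $A$,*
$$
\mathrm{Ex}_N(\hat f,E)\le(1+\eta)\,\kappa(N/n)\,\mathbb E\bigl[\mathrm{Ex}_n(A,E^\#)\bigr]+10\,\mathcal R_{mN}(E)+\frac{C}{\eta^2}\,\mathcal C_n(E).
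$$
*This holds even if $A$ depends on $E$ and observes its $n$ training domains exactly.*

Appendix A contains the proof. If $E$ belongs to a structural setting, then so does $E^\#$ almost surely. Taking the supremum over $E$ and the infimum over $A$ gives the following.

**Corollary 1.** *For every structural setting $\mathcal E$, and $n,N,\eta$ as above,*
$$
\sup_{E\in\mathcal E}\mathrm{Ex}_N(\hat f,E)\le(1+\eta)\,\kappa(N/n)\,M_n(\mathcal E)+\sup_{E\in\mathcal E}\Bigl\{10\,\mathcal R_{mN}(E)+\frac C{\eta^2}\,\mathcal C_n(E)\Bigr\}.
$$
*In particular, suppose $\mathcal F$ has VC dimension $d\ge1$ and $\ell$ is the zero–one loss. With $\varepsilon=C\bigl(\sqrt{d/(mn)}+d\ln(2n)/n\bigr)$,*
$$
\sup_{E\in\mathcal E}\mathrm{Ex}_n(\hat f,E)\le3.68\,M_n(\mathcal E)+\varepsilon,
\qquad
\sup_{E\in\mathcal E}\mathrm{Ex}_{\lceil11.1n\rceil}(\hat f,E)\le M_n(\mathcal E)+\varepsilon.
$$

The second part uses the standard bound $\mathcal R_{mn}\le C\sqrt{d/(mn)}$.

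**Discussion.** The competitor knows the assumption, sees the domain labels and has unlimited computation. ERM is the same algorithm in every setting. The term $\sqrt{d/(mn)}$ is present even without domain shift, and the other remainder is a fast-rate term. The corollary therefore says that the slow, $n^{-1/2}$ cost of domain shift can be reduced by at most a fixed factor. We do not need to know $M_n(\mathcal E)$ to reach this conclusion.

The theorem also covers many diversity assumptions that are not structural. For an arbitrary set $\mathcal E$,
$$
\mathbb E\,\mathrm{Ex}_n(A,E^\#)\le\sup_{E'\in\mathcal E}\mathrm{Ex}_n(A,E')+\Pr(E^\#\notin\mathcal E).
$$
For any $[0,1]$-valued statistic of a domain, its means under $E^\#$ and $E$ have expected squared difference at most $\frac14\bigl(\frac1{c+1}+\frac1J\bigr)\le\frac1n$. Suppose we add to a structural setting $q$ inequalities on such means, and $E$ satisfies each with slack $\tau$. By Chebyshev's inequality, the bound on ERM at $E$ grows by only $O(q/(\tau^2n))$.

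#### 4.1.1 Why the golden ratio?

A Gaussian calculation gives the intuition. Suppose the vector of transfer risks is observed with noise of size one. Perturb that vector by a prior of the same shape and of size $r$. The posterior mean then fluctuates with size $p(r)$.

Let $\psi(t)$ be the expected improvement in the best risk under a perturbation of size $t$. This function is convex, and the excess risk of ERM is at most $\psi'(1)$. The Bayes excess risk is $\psi(r)-\psi(p(r))$. If $p(r)\ge1$, this is at least $(r-p(r))\psi'(1)$. The best choice has $p(r)=1$, which means $r^4=r^2+1$, or $r^2=\varphi$.

The proof makes this calculation valid for non-Gaussian risks and infinite classes without losing the constant.

### 4.2 The Invariant Model Setting

We now show that $\kappa$ cannot be lowered. In the extremal setting, one unknown model has the same risk on every domain, while the risks of the others fluctuate.

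**Theorem 2.** *For every $\eta>0$ there are a finite class $\mathcal F$ of binary classifiers, a structural setting $\mathcal E$ and a constant $c_0>0$ with the following properties under the zero–one loss. Every environment in $\mathcal E$ satisfies covariate shift, has pairwise total variation distances at most $\eta$, and has density ratios at most $1+\eta$. For all large $n$, all $n\le N\le12n$, and all $m$ large enough in terms of $n$:*

*(a) We have*
$$
M_n(\mathcal E)\le(1+\eta)\frac{c_0}{\sqrt{\varphi^5 n}},\qquad
M_N^{\rm pool}(\mathcal E)\ge(1-\eta)\frac{c_0}{\sqrt N}.
$$

*(b) There is a structural setting $\mathcal E'\subseteq\mathcal E$, depending on $n$ and $N$, such that*
$$
M_n(\mathcal E')\le\frac{1+\eta}{\kappa(N/n)}\cdot\frac{c_0}{\sqrt N},\qquad
M_N^{\rm pool}(\mathcal E')\ge(1-\eta)\frac{c_0}{\sqrt N}.
$$

Appendix B contains the proof.

**Discussion.** The class is fixed and finite. The remainder in Corollary 1 is therefore $O(1/n)$ once $m$ is large, which is negligible here. Part (b) shows that the whole curve $\kappa$ is optimal. Part (a) gives one setting, independent of $n$, in which pooled methods need almost $\varphi^5$ times as many domains.

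These lower bounds apply to every pooled method, including those that know $\mathcal E$ and regularise accordingly. Since ERM can be implemented as a pooled method, Corollary 1 is a matching upper bound. Thus $\kappa$ is exactly the largest leading-order price of discarding domain labels.

The method that achieves the gain is simple. It uses the domain labels to find the invariant model. It then shrinks the apparent advantage of the best remaining model before comparing the two. The example is designed to be extremal, and we do not suggest that typical gains are this large.

### 4.3 When Can the Gain Be Larger?

Corollary 1 requires a structural assumption and includes the term $\mathcal C_n$. Neither qualification can be removed.

**Theorem 3.** *(a) In Theorem 2 there is a non-structural set $\mathcal E''\subseteq\mathcal E$ such that, for all large $n$, all $n\le N\le12n$ and all large enough $m$,*
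$$
M_n(\mathcal E'')\le2^{-n},\qquad M_N^{\rm pool}(\mathcal E'')\ge(1-\eta)\frac{c_0}{\sqrt N}.
$$

*(b) Let $N\ge2$, $1\le d\le N$ and $u_0\in(0,1]$. There are a class of $2^d$ binary classifiers and a structural setting with minimax excess risk zero, in which $h(u)=0$ for $u\ge u_0$ and some ERM has worst-case excess risk at least $u_0d/(4N)$ with $N$ domains, for every $m$.*

Appendix C contains the proof.

**Discussion.** In part (a), the extra assumption is that the fluctuations of the non-invariant models average to zero. This restricts how often each domain occurs. Invariance alone is worth a bounded factor, but together with this knowledge it gives an exponential improvement.

Part (b) with $u_0=1$ shows that a remainder of order $d/n$ is necessary. With $d=n$ and $u_0=n^{-1/\omega}$, it has $h(u)\le u^{-\omega}$ and forces a remainder of order $n^{-1/\omega}$. So the first and last rows of the table in Section 3 are optimal. In particular, $\omega=2$ is the exact threshold for a remainder of size $o(n^{-1/2})$.

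## 5 Conclusion

When the sampling of domains is the dominant source of error, structural assumptions and domain labels together are worth at most a factor of $1/(\sqrt\varphi-1)$ in excess risk, or $\varphi^5$ in the number of domains. Both limits are approached in a setting with an invariant model. A larger worst-case gain needs another source. A method can use knowledge about the frequencies of domains, return a predictor outside the class, or work in a regime where the remainder terms dominate. The last case includes benchmarks with only a handful of domains, on which our bounds are uninformative.

## A Proof of Theorem 1

After rescaling $\eta$, it suffices to prove the bound with $1+C\eta$ in place of $1+\eta$, for $\eta$ below a universal constant. Write $\mathcal C_n=\mathcal C_n(E)$. Since $\mathcal C_n\ge1/(2n)$, we may assume $n\ge5$. Let $k$ attain the minimum defining $\mathcal C_n$, and put $h_i=h(2^{-i})$. From the calculation after (1),
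$$
12^{-1/2}\le s\le1,\qquad \varphi^{-1}\le r^2\le\varphi,\qquad p(r)\ge s,\qquad r-p(r)=w(s)\ge\sqrt\varphi-1 .
$$

Until Section A.5 we condition on $Q_1,\dots,Q_J$. Let $E_0=J^{-1}\sum_j\delta_{Q_j}$ and define
$$
\xi_j(f)=L_{E_0}(f)-L_{Q_j}(f),\qquad \Delta(f)=L_{E_0}(f)-\inf_gL_{E_0}(g),
$$
$$
H(x)=\sup_{f\in\mathcal F}\Bigl\{\sum_{j=1}^Jx_j\xi_j(f)-\Delta(f)\Bigr\},\qquad x\in\mathbb R^J .
$$
The function $H$ is convex and $1$-Lipschitz in the $\ell_1$ norm, and $H(0)=0$. Since $\sum_j\xi_j=0$, adding the same number to every coordinate leaves $H$ unchanged. By Jensen's inequality, $\mathbb EH(X)\ge0$ whenever the coordinates of $X$ have equal means. We also use the elementary bound
$$
\mathbb E(Y-t)_+\le\frac{\mathbb EY^2}{4t},\qquad t>0. \tag{2}
$$

### A.1 A comparison lemma

Call a centred random variable $Y$ *$b$-tame* if $\mathbb E|Y|^q\le6\,q!\,b^{q-2}\,\mathbb EY^2$ for every integer $q\ge2$.

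**Lemma 1.** *Let $X$ and $X'$ be random vectors in $\mathbb R^J$, each with i.i.d. $b$-tame coordinates. If $(1+\eta)\operatorname{Var}X_1\le\operatorname{Var}X_1'$, then*
$$
\mathbb EH(X)\le\mathbb EH(X')+2^{-k}\bigl(1+2\,\mathbb E\|X\|_1\bigr)+\frac{Cb}{\eta}B_k^2 .
$$

*Proof.* Set
$$
\theta=\frac{\eta}{504\,b},\qquad \beta_i=\frac{\theta}{12B_k}\sqrt{2^i(1+h_i)}.
$$
Then $\sum_{i\le k}12\cdot2^{-i}\beta_i=\theta$ and $\sum_{i\le k}h_i/\beta_i\le12B_k^2/\theta$.

*Smoothing.* Form a tree with root $\mathcal F$ at level $0$. Its nodes at level $i$ are the cells of the common refinement of the partitions at scales $2^{-1},\dots,2^{-i}$. A node at level $i-1$ has at most $e^{h_i}$ children. On a node at level $i$, the function $\Delta$ varies by at most $2^{-i}$, and each $\xi_j$ varies by at most $2^{1-i}$.

For each leaf $v$ at level $k$, choose $f_v\in v$ and put $F_v(x)=\sum_jx_j\xi_j(f_v)-\Delta(f_v)$. For a node $v$ at level $i-1$, put
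$$
F_v=\frac1{\beta_i}\ln\sum_{v'\text{ child of }v}e^{\beta_iF_{v'}} .
$$
Let $F$ be the function at the root. Each soft maximum exceeds the corresponding maximum by an amount in $[0,h_i/\beta_i]$. Therefore
$$
H(x)-2^{-k}(1+2\|x\|_1)\le F(x)\le H(x)+12B_k^2/\theta. \tag{3}
$$

*Derivatives.* Let primes denote derivatives in a fixed coordinate $x_j$. Consider a node at level $i-1$ with function $g$, whose children have functions $g_l$. Put $\pi_l=e^{\beta_i(g_l-g)}$ and $D_l=g_l'-g'$. Direct differentiation gives
$$
g'=\sum_l\pi_lg_l',\qquad
g''=\sum_l\pi_l\bigl(g_l''+\beta_iD_l^2\bigr),\qquad
g'''=\sum_l\pi_l\bigl(g_l'''+3\beta_iD_lg_l''+\beta_i^2D_l^3\bigr).
$$
By induction, $g'$ and all the $g_l'$ are convex combinations of values of $\xi_j$ on this node. Hence $|D_l|\le2^{2-i}$. All second derivatives are non-negative. So if $|g_l'''|\le\vartheta g_l''$ for every child, then
$$
|g'''|\le\bigl(\vartheta+12\cdot2^{-i}\beta_i\bigr)g''.
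$$
The leaf functions are affine. Summing over levels gives $|F'''|\le\theta F''$.

*Replacement.* Fix all coordinates except $x_j$, and write $g$ for the resulting restriction of $F$. Grönwall's inequality gives $e^{-\theta|y|}g''(0)\le g''(y)\le e^{\theta|y|}g''(0)$. By Taylor's theorem,
$$
\tfrac12g''(0)\,y^2e^{-\theta|y|}\le g(y)-g(0)-g'(0)y\le\tfrac12g''(0)\,y^2e^{\theta|y|}.
$$
For a $b$-tame variable $Y$,
$$
\mathbb E\bigl[Y^2(e^{\theta|Y|}-1)\bigr]\le6\,\mathbb EY^2\sum_{q\ge1}(q+1)(q+2)(\theta b)^q\le168\,\theta b\,\mathbb EY^2=\tfrac\eta3\,\mathbb EY^2 .
$$
We have $1-e^{-y}\le e^y-1$ and $1+\eta/3\le(1+\eta)(1-\eta/3)$. It follows that
$$
\mathbb Eg(X_j)\le g(0)+\tfrac12g''(0)\bigl(1+\tfrac\eta3\bigr)\operatorname{Var}X_j
\le g(0)+\tfrac12g''(0)\bigl(1-\tfrac\eta3\bigr)\operatorname{Var}X_j'\le\mathbb Eg(X_j').
$$
Take $X$ and $X'$ independent and replace one coordinate at a time. This gives $\mathbb EF(X)\le\mathbb EF(X')$, and (3) completes the proof. ∎

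### A.2 The excess risk of ERM

Let $T_M\in\mathbb N^J$ be the vector of counts of $M$ independent uniform draws from $\{1,\dots,J\}$. Define the convex function
$$
\psi(t)=\mathbb EH(tT_N/N).
$$
Train $\hat f$ on $N$ domains drawn from $E_0$, and let $\bar L$ be the average of their population risks. Put
$$
R=\mathrm{Ex}_N(\hat f,E_0),\qquad
G=\mathbb E\bigl[L_{E_0}(\hat f)-\bar L(\hat f)\bigr],\qquad
\delta=\mathbb E\bigl[\bar L(\hat f)-\inf_f\bar L(f)\bigr].
$$
Given the domains, the examples are independent and the pooled empirical risk $\hat L$ has mean $\bar L$. Symmetrisation (Mohri et al., 2018) therefore gives
$$
0\le\delta\le\mathbb E\sup_f\bigl(\bar L(f)-\hat L(f)\bigr)\le2\,\mathcal R_{mN}(E_0).
$$

Since $H(T_N/N)=\inf L_{E_0}-\inf\bar L$, we have $\psi(1)=G-R+\delta$. As $\psi(1)\ge0$, this gives $G\ge R-\delta$. Evaluating the supremum in $H$ at $\hat f$ gives $\psi(t)\ge tG-R$, and so $\psi(t)-\psi(1)\ge(t-1)G-\delta$. For $1\le t_1<t_2$, convexity now yields
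$$
\frac{\psi(t_2)-\psi(t_1)}{t_2-t_1}\ge\frac{\psi(t_2)-\psi(1)}{t_2-1}\ge R-\delta-\frac{\delta}{t_2-t_1}. \tag{4}
$$

### A.3 The excess risk of an arbitrary algorithm

Let $\gamma_1,\dots,\gamma_J$ be independent Gamma variables with shape $a=c/J\le1$ and scale one, and let $\Gamma=\sum_j\gamma_j$. We may take $W_j=\gamma_j/\Gamma$. Then $\Gamma$ is independent of $W$ and has mean and variance $c$.

Put $\mu=(1+\eta)r^2$. Given $\gamma$, draw independent counts $Z_j\sim\mathrm{Poisson}(\mu\gamma_j)$. Their sum $Z$ has mean $(1+\eta)n$ and variance $c\mu(1+\mu)\le Cn$. Hence $\Pr(Z<n)\le C/(\eta^2n)$.

If $Z\ge n$, list each $Q_j$ exactly $Z_j$ times, shuffle the list, and run $A$ on the first $n$ domains. Otherwise return a fixed model. Call the output $\tilde f$, and put $\Lambda=L_{E^\#}(\tilde f)-\inf_fL_{E^\#}(f)\in[0,1]$.

Given $\gamma$ and $Z\ge n$, the $n$ domains are independent draws from $E^\#$. Also, $\Pr(Z<n\mid\Gamma)$ is decreasing in $\Gamma$, so $\mathbb E[\Gamma\mathbf 1\{Z<n\}]\le c\Pr(Z<n)$. Therefore
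$$
\frac{\mathbb E[\Gamma\Lambda]}{c}\le\mathbb E\,\mathrm{Ex}_n(A,E^\#)+\frac C{\eta^2n}. \tag{5}
$$

For a lower bound, write
$$
\Gamma\Lambda=\sup_f\Bigl\{\sum_j\gamma_j\xi_j(f)-\Gamma\Delta(f)\Bigr\}-\Bigl\{\sum_j\gamma_j\xi_j(\tilde f)-\Gamma\Delta(\tilde f)\Bigr\}.
$$
Given the counts, $\tilde f$ is independent of $\gamma$. In the expectation of the second term we may thus replace $\gamma_j$ by its posterior mean $\hat\gamma_j=(a+Z_j)/(1+\mu)$, and $\Gamma$ by $\hat\Gamma=\sum_j\hat\gamma_j$. The $\hat\gamma_j$ are i.i.d. with mean $a$ and variance $a\mu/(1+\mu)$. Define
$$
V_j=\frac{\gamma_j-a}{(1+\eta)c},\qquad U_j=\frac{\hat\gamma_j-a}{(1-\eta)c}.
$$
Since $0\le\Delta\le1$, the first term is at least
$$
(1+\eta)c\,H(V)-\bigl(\Gamma-(1+\eta)c\bigr)_+ .
$$
After the replacement, the second term is at most
$$
(1-\eta)c\,H(U)+\bigl((1-\eta)c-\hat\Gamma\bigr)_+ .
$$
By (2), each positive part has mean at most $1/(4\eta)$. Both $\mathbb EH(V)$ and $\mathbb EH(U)$ are non-negative. Combining these facts with (5),
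$$
\mathbb EH(V)-\mathbb EH(U)\le\mathbb E\,\mathrm{Ex}_n(A,E^\#)+\frac C{\eta^2n}. \tag{6}
$$

### A.4 Comparing the two bounds

Choose
$$
t_1=\frac{p(r)}{s(1-\eta)^3},\qquad t_2=\frac{r}{s(1+\eta)^2}.
$$
For small $\eta$ we have $1\le t_1<t_2\le C$. Since $(r-p(r))/s=1/\kappa(N/n)$, we also have
$$
\frac1{t_2-t_1}\le(1+C\eta)\,\kappa(N/n)\le4. \tag{7}
$$

Let $M^\pm\sim\mathrm{Poisson}((1\pm\eta)N)$. The coordinates of $T_{M^\pm}$ are i.i.d. Poisson variables with mean $\nu^\pm=(1\pm\eta)N/J\le1$. Put
$$
X^+=\frac{t_2}{N}\bigl(T_{M^+}-\nu^+\mathbf 1\bigr),\qquad X^-=\frac{t_1}{N}\bigl(T_{M^-}-\nu^-\mathbf 1\bigr).
$$
The map $M\mapsto\mathbb EH(tT_M/N)$ is non-decreasing by Jensen's inequality, and it is $(t/N)$-Lipschitz. Applying (2) to $M^\pm$ gives
$$
\psi(t_2)\le\mathbb EH(X^+)+\frac C{\eta n},\qquad
\mathbb EH(X^-)\le\psi(t_1)+\frac C{\eta n}. \tag{8}
$$

We next check the hypotheses of Lemma 1. Let $Y$ be Poisson, or Gamma with scale one, with mean $\nu\le1$. Then $\mathbb EY^q\le\nu\,q!$. In the Gamma case the moment is $\nu(\nu+1)\cdots(\nu+q-1)$. In the Poisson case it is a sum of positive powers of $\nu$, one for each of the at most $q!$ partitions of a $q$-element set. Thus
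$$
\mathbb E|Y-\nu|^q\le\mathbb EY^q+\nu^q\le2\,q!\operatorname{Var}Y .
$$
By conditional Jensen and $\mu/(1+\mu)\ge1/3$, also $\mathbb E|\hat\gamma_j-a|^q\le6\,q!\operatorname{Var}\hat\gamma_j$.

So $U$, $V$, $X^+$ and $X^-$ all have $(C/n)$-tame coordinates. Their expected $\ell_1$ norms are at most $C$, because $\mathbb E|Y-\mathbb EY|\le2\,\mathbb EY$ for $Y\ge0$. Their variances satisfy
$$
nJ\operatorname{Var}V_1=\frac{r^2}{(1+\eta)^2},\qquad nJ\operatorname{Var}X_1^+=\frac{r^2}{(1+\eta)^3},
$$
$$
nJ\operatorname{Var}U_1\le\frac{(1+\eta)\,p(r)^2}{(1-\eta)^2},\qquad nJ\operatorname{Var}X_1^-=\frac{p(r)^2}{(1-\eta)^5}.
$$
Lemma 1 therefore applies to the pairs $(X^+,V)$ and $(U,X^-)$, each time with error at most $C\mathcal C_n/\eta$. Together with (6) and (8), this gives
$$
\psi(t_2)-\psi(t_1)\le\mathbb E\,\mathrm{Ex}_n(A,E^\#)+C\eta^{-2}\mathcal C_n .
$$
Substitute this into (4), and use (7) and $\delta\le2\mathcal R_{mN}(E_0)$. We obtain
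$$
\mathrm{Ex}_N(\hat f,E_0)\le(1+C\eta)\,\kappa(N/n)\,\mathbb E\,\mathrm{Ex}_n(A,E^\#)+10\,\mathcal R_{mN}(E_0)+C\eta^{-2}\mathcal C_n. \tag{9}
$$

### A.5 Returning to the original environment

We now average over $Q_1,\dots,Q_J$. The $N$ indices used to sample from $E_0$ are distinct except with probability at most $N^2/J\le144/n$. Conditional on their being distinct, the training set has the same law as under $E$. Hence
$$
\mathbb E\,\mathcal R_{mN}(E_0)\le\mathcal R_{mN}(E)+\frac{144}n,
$$
$$
\mathrm{Ex}_N(\hat f,E)\le\mathbb E\,\mathrm{Ex}_N(\hat f,E_0)+2\,\mathbb E\sup_f|L_E(f)-L_{E_0}(f)|+\frac{144}n .
$$
Symmetrise, and apply Massart's finite class lemma (Mohri et al., 2018) to the partition at scale $2^{-k}$. This gives
$$
\mathbb E\sup_f|L_E(f)-L_{E_0}(f)|\le2^{1-k}+2\sqrt{2(1+h_k)/J}.
$$
We have $1+h_k\le2^kB_k^2\le2n^2\mathcal C_n$ and $1/n\le2\mathcal C_n$. So the right-hand side is at most $C\mathcal C_n$. Averaging (9) proves the theorem. ∎

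## B Proof of Theorem 2

It suffices to take $\eta$ small and to prove the bounds with $O(\eta)$ in place of $\eta$. All implied constants are universal. As before, $s=\sqrt{n/N}$.

### B.1 Construction

Let $D=\lceil\eta^{-6}\rceil$. Let $\mathbb S$ be the Euclidean unit sphere of the subspace of $\mathbb R^D$ orthogonal to $\mathbf 1$. For $t$ uniform on $\mathbb S$ and any fixed $e\in\mathbb S$, the density of $\langle t,e\rangle$ has a positive minimum $b_0$ on $[0,1-\eta]$.

Call a list of $K-1$ vectors in $\mathbb S$ *good* if it is an $\eta^2$-net of $\mathbb S$ and the coordinates of each vector are pairwise at least $\zeta$ apart. Choose $K\ge1/(b_0\eta^2)$ large, and then $\zeta>0$ small, so that a list of independent uniform vectors is good with probability at least $1-\eta$. Put $\epsilon=\eta/D$ and $c_0=\epsilon/(2K)$.

The feature space is $\{1,\dots,K\}\times\{+,-\}$, and the label is always $+1$. The class is $\mathcal F=\{f_1,\dots,f_K\}$, where $f_k$ predicts $-1$ only at $(k,-)$. For $v\in[-1,1]^K$, define the domain
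$$
P_v(k,\pm)=\frac{1\pm\epsilon v_k}{2K},\qquad\text{so that}\qquad L_{P_v}(f_k)=\frac1{2K}-c_0v_k .
$$
We call $v_k$ the *gain* of $f_k$. These domains share a conditional label distribution. Their total variation distances are at most $\epsilon$, and their density ratios are at most $(1+\epsilon)/(1-\epsilon)\le1+\eta$.

An admissible set is specified by an index $k_0$, a number $a\in[0,1/D]$ and a good list $(t_k)_{k\ne k_0}$. It consists of the $D$ domains $P_{v^1},\dots,P_{v^D}$ with
$$
v^i_{k_0}=a,\qquad v^i_k=t_{k,i}\quad(k\ne k_0).
$$
These sets define $\mathcal E$. Those with $\sqrt n\,a\ge s-3\eta$ define $\mathcal E'$.

### B.2 The lower bound for pooled algorithms

Draw the following independently: a uniform index $k_0$, uniform vectors $t_k\in\mathbb S$, and $\sqrt n\,a$ uniform on $I=[s-3\eta,s-2\eta]$. Let the environment be uniform on the resulting $D$ domains. For large $n$ it lies in $\mathcal E'$ whenever the list is good. Every model other than $f_{k_0}$ has mean gain zero, and so has excess risk $c_0a$.

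Let $\hat\pi$ be the vector of empirical frequencies of the $D$ domains among the $N$ training domains, and put $\bar v=\sum_i\hat\pi_iv^i$.

*The pooled sample reveals little beyond $\bar v$.* Write $P_v=(1-\epsilon)P_0+\epsilon P_v'$, where $P'_v(k,\pm)=(1\pm v_k)/(2K)$. Condition on the parameters and on $\hat\pi$. The numbers of examples drawn from the components $P'_{v^i}$ are independent $\mathrm{Binomial}(mN\hat\pi_i,\epsilon)$ variables.

The total variation distance between $\mathrm{Binomial}(M,\epsilon)$ and $\mathrm{Poisson}(M\epsilon)$ is at most $\epsilon$ for every $M$ (Barbour and Hall, 1984). We may thus replace all $D$ counts by Poisson variables at a total variation cost of $D\epsilon=\eta$. These examples then form a Poisson process with intensity $\epsilon mNP'_{\bar v}$. The rest of the sample is filled with independent draws from $P_0$, with an arbitrary convention if the total exceeds $mN$. Up to probability $\eta$, the output of a pooled algorithm is therefore a function of $\bar v$ and independent randomness.

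*The vector $\bar v$ hides $k_0$.* We first record a moment bound. Suppose $\hat\pi$ is the empirical distribution of $M$ draws from a probability vector $\pi$, and $Z=\sqrt M(\hat\pi-\pi)$. The covariance of $Z$ is $\Sigma=\operatorname{diag}\pi-\pi\pi^\top$. Its operator norm is at most $\|\pi\|_\infty$, and its trace lies in $[1-\|\pi\|_\infty,1]$. Expanding $\|Z\|^2$ over pairs of draws gives $\operatorname{Var}\|Z\|^2\le2\operatorname{tr}\Sigma^2+1/M$. Hence, for every unit vector $e$,
$$
\mathbb E\|Z\|^2\le1,\qquad
\mathbb E\langle e,Z\rangle^2\le\|\pi\|_\infty,\qquad
\mathbb E\bigl(\|Z\|^2-1\bigr)^2\le3\|\pi\|_\infty+\frac1M. \tag{10}
$$

Put $\rho=\sqrt n\,\|\hat\pi-\mathbf 1/D\|$. By (10) with $M=N$, we have $|\rho-s|\le\eta$ with probability $1-O(\eta)$ when $n$ is large. Condition on such a $\hat\pi$.

The variables $\sqrt n\,\bar v_k$ for $k\ne k_0$ are independent copies of $\rho\langle t,e\rangle$. Their common density is at least $b_0/2$ on $I$. The variable $\sqrt n\,\bar v_{k_0}$ has density $1/\eta$ on $I$. So the joint law of $(k_0,\bar v)$ is at most $2/(b_0\eta)$ times the law under which all $K$ coordinates are i.i.d. and independent of $k_0$. Any randomised function of $\bar v$ thus equals $k_0$ with probability at most $2/(b_0\eta K)\le2\eta$.

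We conclude that, with probability $1-O(\eta)$, the list is good and the pooled algorithm does not return $f_{k_0}$. Its worst-case excess risk is therefore at least
$$
(1-O(\eta))\,c_0\,\frac{s-3\eta}{\sqrt n}=(1-O(\eta))\,\frac{c_0}{\sqrt N}.
$$
This proves both lower bounds, for every $m$.

### B.3 An algorithm that uses domain labels

Estimate the gain of each model on each training domain from its empirical risk. Say that a model *looks invariant* if its estimates differ by at most $\zeta/2$ across the training domains. Unless exactly one model looks invariant, return ERM. Otherwise proceed as follows.

1. Let $\hat\alpha$ be $\sqrt n$ times the average estimated gain of the invariant-looking model.
2. Among the other models, find the one with the largest average estimated gain. Let $y$ be $\sqrt n$ times that average.
3. Put $\tilde g=y-1/y$ if $y\ge1$, and $\tilde g=0$ otherwise.
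4. Return the invariant-looking model if $\hat\alpha\ge\tilde g$. Otherwise return the model from step 2.

Fix an environment with weights $\pi$ on an admissible set, and let $\hat\pi$ be the empirical weights from $n$ domains. We measure excess risk in units of $c_0/\sqrt n$. Put
$$
\alpha=\sqrt n\,a,\qquad \theta=\sqrt n\,(\pi-\mathbf 1/D),\qquad r=\|\theta\|,\qquad Z=\sqrt n\,(\hat\pi-\pi),\qquad Y=\theta+Z .
$$
In these units, $f_{k_0}$ has gain $\alpha$. Any other $f_k$ has gain $\langle t_k,\theta\rangle$ under the environment and average gain $\langle t_k,Y\rangle$ on the training domains. We show that the expected excess risk is at most $w(\alpha)+O(\eta)$, uniformly over environments, once $n$ and then $m$ are large.

*Estimation error.* By Hoeffding's inequality, for large $m$ all estimates are accurate to within $\min(\zeta/5,1/n)$ with probability at least $1-1/n$, conditionally on any training domains. The failure event contributes at most $2/\sqrt n$ to the excess risk, so we assume that the estimates are accurate.

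If two distinct domains are observed, exactly $f_{k_0}$ looks invariant. If only one is observed, the algorithm returns ERM. In that case some $f_k$ has gain at least $1/2$ on the observed domain, while $a\le1/D$. So ERM agrees with steps 1–4 applied with the true $k_0$. We may therefore analyse those steps in both cases.

Let $\hat t$ be the vector of the model chosen in step 2, and let $t^*$ maximise $\langle t_k,\theta\rangle$. Put $g=\langle\hat t,\theta\rangle$ and $g^*=\langle t^*,\theta\rangle$. Then
$$
|\hat\alpha-\alpha|\le n^{-1/2},\qquad |y-\langle\hat t,Y\rangle|\le n^{-1/2},\qquad
\langle\hat t,Y\rangle\ge\max_k\langle t_k,Y\rangle-2n^{-1/2}.
$$
If $\|Y\|\ge1/2$, the net property gives, for large $n$,
$$
\bigl\|\hat t-Y/\|Y\|\bigr\|\le\bigl(\eta^4+8n^{-1/2}\bigr)^{1/2}\le2\eta^2. \tag{11}
$$
The gain of the output is at least
$$
\max(\alpha,g)-|g-\tilde g|-n^{-1/2}, \tag{12}
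$$
while the optimal gain is $\max(\alpha,g^*)\le\max(\alpha,r)$. In particular, the excess risk never exceeds $4r+\|Z\|+2$.

*Case 1: $r\le1/\eta$.* For large $n$ we have $\|\pi\|_\infty\le2/D$. By (10), the event
$$
\bigl|\|Z\|^2-1\bigr|\le\eta,\qquad|\langle\theta,Z\rangle|\le\eta
$$
has probability $1-O(\eta^2)$. By Cauchy–Schwarz, its complement contributes $O(\eta)$ to the expected excess risk.

On this event, $\|Y\|=\sqrt{1+r^2}+O(\eta)$ and $\langle Y,\theta\rangle=r^2+O(\eta)$. So (11) gives
$$
g=p(r)+O(\eta),\qquad y=\sqrt{1+r^2}+O(\eta).
$$
The map $y\mapsto\tilde g$ is $2$-Lipschitz and sends $\sqrt{1+r^2}$ to $p(r)$. Hence $\tilde g=p(r)+O(\eta)$. By (12), the excess risk is at most
$$
\max(\alpha,r)-\max(\alpha,p(r))+O(\eta).
$$
The main term is the length of $[p(r),r]\cap[\alpha,\infty)$. If $p(r)<\alpha$, increasing $r$ until $p(r)=\alpha$ cannot reduce this length. Its supremum over $r$ is therefore $w(\alpha)$. This description also shows that $w$ is non-increasing and $1$-Lipschitz.

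*Case 2: $r>1/\eta$.* The event $\|Z\|>r/10$ has probability at most $100/r^2$, and it contributes $O(1/r)=O(\eta)$. Work on its complement, and put $e=\theta/r$. The net property and (11) give
$$
\|t^*-e\|\le\eta^2,\qquad\|\hat t-e\|\le2\eta^2+2\|Z\|/r .
$$
For small $\eta$, it follows that $g$, $y$ and $\tilde g$ are all at least $r/2$. Moreover,
$$
g^*-g=\langle t^*-\hat t,Y\rangle+\langle\hat t-t^*,Z\rangle\le2n^{-1/2}+\bigl(3\eta^2+2\|Z\|/r\bigr)\|Z\|,
$$
and the right-hand side has mean $O(\eta)$. It remains to bound the cost of step 4.

If $r>4\sqrt n/D$, then $\alpha<r/4$, and step 4 correctly returns the model from step 2. Otherwise $\|\pi\|_\infty\le5/D$, and
$$
|g-\tilde g|\le|\langle e,Z\rangle|+\bigl(2\eta^2+2\|Z\|/r\bigr)\|Z\|+2/r+n^{-1/2}.
$$
By (10), the right-hand side has mean $O(\eta)$. By (12), the expected excess risk in Case 2 is $O(\eta)$.

*Conclusion.* The algorithm has excess risk at most $(w(\alpha)+O(\eta))\,c_0/\sqrt n$. On $\mathcal E$ we have $w(\alpha)\le w(0)=\varphi^{-5/2}$, which proves (a). On $\mathcal E'$ we have $w(\alpha)\le w(s)+3\eta$. Since $w(s)/\sqrt n=1/(\kappa(N/n)\sqrt N)$ and $w(s)\ge\sqrt\varphi-1$, this proves (b). ∎

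## C Proof of Theorem 3

(a) Let $\mathcal E''$ consist of the uniform environments on the admissible sets of Section B.1. The lower bound in Section B.2 uses only these environments, so it applies to $\mathcal E''$.

In each of them $f_{k_0}$ is optimal. Consider the algorithm that returns the unique invariant-looking model when there is one. It fails only if all $n$ training domains coincide, which has probability $D^{1-n}$, or if some estimate is inaccurate, which has probability tending to zero as $m\to\infty$. For $n\ge2$ and large $m$, its excess risk is at most $2^{-n}$.

(b) Let the feature space be $\{0,\dots,d\}$, and let $\mathcal F$ contain all classifiers with $f(0)=+1$. Let $P_i$ have feature $i$ almost surely and label $+1$ with probability $(1+u_0)/2$. Take $\{P_0,\dots,P_d\}$ as the only admissible set.

The constant classifier $+1$ is always optimal, so the minimax excess risk is zero. Any two models have risks within $u_0$ of each other on every domain, so $h(u)=0$ for $u\ge u_0$.

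Give each of $P_1,\dots,P_d$ probability $1/N$, and give the rest to $P_0$. The ERM that predicts $-1$ on unobserved points of $\{1,\dots,d\}$ has excess risk at least
$$
u_0\,\frac dN\Bigl(1-\frac1N\Bigr)^N\ge\frac{u_0d}{4N}.\qquad∎
$$
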